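\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{assumption}[theorem]{Assumptions}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\sP}{\mathsf P}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Local exact control of neural fields with finite conduction speed\\ by localized step-function inputs}
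\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A visual stimulus or an electrode acts on one part of the cortex, while the activity one wants to produce often lies in another. In the delay-free Amari equation, a localized input cannot prescribe this activity exactly in any Sobolev space. We show that a finite conduction speed $v$ changes the answer. We consider the nonlinear field on $\R^d$ with delay $|x-y|/v$, an isotropic kernel with smooth decaying profile, a smooth transfer function with positive bounded slope, and any coupling gain. Each jump of the input sends its singularities along straight lines at speed $v$, with a gain of $(d+5)/2$ derivatives. This lets us characterize local exact controllability of the activity at time $T$, around a compact set $Q$ and from an open set $E$, near the free evolution of a homogeneous state. If $Q$ and $E$ are disjoint, constant-in-time inputs in $H^s$, $s>d/2$, reach every nearby pattern in $H^{s+(d+5)/2}$ if and only if the kernel does not vanish at distance $vT$ and $Q$ contains no trapped chain of points spaced $2vT$ apart. For a convex region stimulated from its complement, the chain condition reads $2vT>\diam Q$. If the zeros of the kernel are nowhere dense, inputs with finitely many steps succeed if and only if every segment of length $2vT$ centered in $Q$ meets $E$. For analytic transfer functions, both results extend to a dense set of smooth initial states. The inputs are obtained by a convergent iteration.
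\end{abstract}

\noindent\textbf{Key words.} Neural field equations, conduction delays, localized control, step controllability, geometric control condition, visual illusions.

\smallskip
\noindent\textbf{MSC codes.} 93B05, 92C20, 93C43, 45K05, 35A21.

\section{Introduction}

Neural field equations \cite{Amari,WC} describe the mean activity of a sheet of cortical tissue. Two of their applications lead to the same control problem. In the experiments of Billock and Tsou \cite{BT}, a pattern shown in one part of the visual field induces an illusory pattern in another part. In neurostimulation, a current applied under an electrode is meant to shape the activity beyond it. In both cases one would like to know which patterns can be produced, at a given time, where the input does not act, and to produce them with an input that is switched only a few times.

We study this question for the Amari-type equation with a finite conduction speed $v>0$,
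\begin{equation}\label{eq:DNF}\tag{DNF}
\begin{aligned}
\partial_ta(x,t)+\alpha a(x,t)-\mu\int_{\R^d}\omega(x-y)f\Big(a\big(y,t-\tfrac{|x-y|}{v}\big)\Big)\,dy&=I(x,t),&&t>0,\\
a(x,t)&=a_0(x),&&t\le0.
\end{aligned}
\end{equation}
Here $d\ge1$, $\alpha>0$ is the decay rate, $\mu>0$ the coupling gain, $\omega$ the connectivity kernel and $f$ the transfer function. The input $I$ is supported in an open set $E$. We refer to \cite{CVS,FF,JH} for this model. The delay-free equation corresponds to $v=\infty$.

The exact controllability results known to us concern $v=\infty$ and $E=\R^d$. Tamekue, Prandi and Chitour \cite{TPC} treat short horizons. Tamekue and Ching \cite{TC} construct exact constant inputs for small gain or small time and propose explicit approximate ones; see \cite{TCC} for finite networks. They formulate the design of visual illusions as a finite-time control problem, and they name delayed fields as a further step. For localized inputs, Bombach and Ragni \cite{BR} stabilize the delay-free field from thick sets under restrictions on the gain and on the nonlinearity. They ask which geometric condition on $E$ governs approximate controllability, and suggest examining the one known for the wave equation. Feedback stabilization of delayed fields is studied in \cite{BCA,CDPS}.

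This article shows that the delay makes a stronger form of control possible. Without delay, the activity is smooth wherever the input vanishes, so exact controllability fails there in every Sobolev space. With delay, a single constant input can produce \emph{exactly} any sufficiently small and regular perturbation of a homogeneous state in a region that it does not touch. This requires a geometric condition and $\omega\neq0$ at distance $vT$, and we prove that these conditions are necessary and sufficient (Theorem~\ref{thm:constant}). For inputs with finitely many steps, and kernels whose zeros are nowhere dense, the necessary and sufficient condition is a two-sided version of the geometric control condition (Theorem~\ref{thm:step}). Neither result needs a spectral condition or a bound on $\mu$.

The mechanism is as follows. Switching the input on creates a corner in the time course of the firing rate. At time $T$, this corner has just arrived along the connections of length $vT$. The leading part of the response is therefore a convolution of the input with a kernel that is singular on a sphere, and such a convolution loses only finitely many derivatives when it is inverted. We prove that nonlinear effects and multiple relays are one derivative smoother, for inputs of any size (Theorem~\ref{thm:rep}).

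Several ideas come from elsewhere. It is classical that delayed fields with exponential kernels reduce to damped wave equations, exactly in one dimension and approximately in two \cite{CVS,JH}; we use no such reduction. Spherical means of fixed radius are studied in \cite{John}. Cancellation of singularities along chains of mirror points appears in radar imaging \cite{SU}. The geometric control condition, and the method of eliminating a finite-dimensional space of invisible states by differentiating them, are taken from Bardos, Lebeau and Rauch \cite{BLR}. We differentiate in space rather than in time.

Section~\ref{s:main} states the main results, and Section~\ref{s:practice} gives the syntheses. Section~\ref{s:comments} discusses their limits, and Section~\ref{s:illusions} applies them to induced patterns. The proofs are in Appendix~\ref{s:proofs} and rest on the lemmas of Appendix~\ref{s:lemmas}.

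\begin{notation}
We set $\widehat\phi(\xi)=\int\phi(x)e^{-ix\cdot\xi}dx$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and $p(D)$ is the Fourier multiplier with symbol $p(\xi)$. We write $H^m=H^m(\R^d)$, and $H^m_F$ for the elements supported in a compact set $F$. For open $\Omega$, $H^m(\Omega)$ is the space of restrictions, with the quotient norm. The space $C_b^\infty$ consists of the functions on $\R^d$ that are bounded together with all their derivatives.

Let $\theta\in\Sph$. A distribution $\phi$ is \emph{$H^m$ at $(x,\theta)$} if, for some $\psi\in C_c^\infty$ with $\psi(x)\ne0$, the function $\langle\xi\rangle^m\widehat{\psi\phi}$ is square integrable in a conic neighborhood of $\theta$. It is \emph{smooth at $(x,\theta)$} if $\widehat{\psi\phi}$ decays rapidly in such a neighborhood, and \emph{singular} there otherwise. If $\phi$ is $H^m$ at $(x,\theta)$ for all $\theta$, then it is $H^m$ near $x$.
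\end{notation}

\begin{assumption}\label{ass}
Throughout, $\omega(x)=w(|x|)$, where $w\in C^\infty([0,\infty))$ decays rapidly together with its derivatives. The function $f$ is $C^\infty$, and $f'$ is positive and bounded. The initial state $a_0$ belongs to $C_b^\infty$. We fix $T>0$ and $s>d/2$, and we set
\[
\sigma:=\frac{d+5}{2}.
\]
The set $E\subset\R^d$ is open, and $Q\subset\R^d$ is compact and nonempty. These assumptions cover the logistic sigmoid, differences of Gaussians, and ``wizard hat'' kernels with a cusp at the origin.
\end{assumption}

\section{Main Results}\label{s:main}

We first adapt the step controllability of \cite{TC} to localized inputs. We write $a(t)=a(\cdot,t)$, and $\bar a$ denotes the solution of \eqref{eq:DNF} with $I=0$.

\begin{definition}
A \emph{step input in $E$} is a function
\[
I(\cdot,t)=\sum_{j=0}^n\mathbf 1_{\{t>t_j\}}J_j,\qquad 0=t_0<t_1<\dots<t_n<T,
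\]
whose jumps $J_j\in H^s$ have compact support in $E$. It is a \emph{constant input} if $n=0$.
\end{definition}

\begin{definition}\label{def:control}
Equation \eqref{eq:DNF} is \emph{locally exactly controllable on $Q$ from $E$ at $a_0$ by step inputs} if there are a bounded open set $\Omega\supset Q$, a compact set $F\subset E$, switching times $t_0,\dots,t_n$ and constants $\varepsilon,C>0$ with the following property. For every $a_1\in H^{s+\sigma}(\Omega)$ with $\|a_1-\bar a(T)\|_{H^{s+\sigma}(\Omega)}\le\varepsilon$, there are jumps $J_j\in H^s_F$ such that
\[
a(T)=a_1\quad\text{on }\Omega,\qquad\sum_j\|J_j\|_{H^s}\le C\|a_1-\bar a(T)\|_{H^{s+\sigma}(\Omega)}.
\]
We say \emph{by constant inputs} if one can take $n=0$.
\end{definition}

\subsection{Representation of the solution away from the input}

The delay-free equation has the following obstruction. The proof is in Section~\ref{ss:nodelay}.

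\begin{proposition}\label{pro:nodelay}
Let $v=\infty$, and let $I\in L^1((0,T);L^\infty(\R^d))$ vanish on an open set $O\subset\R^d$ at all times. Then $a(T)\in C^\infty(O)$. In particular, if $Q\not\subset E$, the property of Definition~\ref{def:control} fails, even with $s+\sigma$ replaced by any other exponent.
\end{proposition}

From now on $v<\infty$. For $L>0$, define
\begin{equation}\label{eq:C}
\cC_L:=\langle D\rangle^{-\sigma}\cos\Big(L|D|-\frac{\pi\sigma}2\Big),\qquad\gamma(L):=\frac{2\mu}{v^2}(2\pi L)^{\frac{d-1}2}w(L).
\end{equation}
The operator $\cC_L$ gains $\sigma$ derivatives and moves a singularity at $(y,\theta)$ to $(y\pm L\theta,\theta)$. The next result, proved in Section~\ref{ss:rep}, holds for inputs of any size.

\begin{theorem}\label{thm:rep}
Let $I$ be a step input with jumps in $H^s_F$, where $F$ is compact, and let $L_j=v(T-t_j)$. Then
\begin{equation}\label{eq:rep}
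a(T)-\sum_{j=0}^n\gamma(L_j)\,\cC_{L_j}\big[f'(a(t_j))J_j\big]\ \in\ H^{s+\sigma+1}_{\rm loc}(\R^d\setminus F).
\end{equation}
In particular, $a(T)\in H^{s+\sigma}_{\rm loc}(\R^d\setminus F)$.
\end{theorem}

\begin{remark}
The last assertion shows that the exponent $s+\sigma$ in Definition~\ref{def:control} cannot be lowered when $Q\not\subset E$. For a constant input, the sum in \eqref{eq:rep} reduces to $\gamma(vT)\cC_{vT}[f'(a_0)I]$, which is linear in $I$.
\end{remark}

\subsection{Constant-in-time inputs}

Let $L=vT$. A \emph{trapped chain} is a finite sequence $x_i=x_0+2iL\theta$, $0\le i\le k$, with $k\ge0$ and $\theta\in\Sph$, such that
\begin{equation}\label{eq:chain}
x_0,\dots,x_k\in Q,\qquad x_0-L\theta\notin E,\qquad x_k+L\theta\notin E.
\end{equation}
In the direction $\theta$, such a chain has $k+1$ points to be controlled, but the input can act on them only through the $k$ midpoints.

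\begin{theorem}\label{thm:constant}
Assume that $Q\cap E=\emptyset$, and consider the condition
\begin{equation}\label{eq:condC}\tag{C}
w(vT)\ne0\quad\text{and there is no trapped chain.}
\end{equation}
\begin{enumerate}
\item Let $a_0$ be constant. Then \eqref{eq:DNF} is locally exactly controllable on $Q$ from $E$ at $a_0$ by constant inputs if and only if \eqref{eq:condC} holds.
\item If \eqref{eq:condC} fails, then for every $a_0\in C_b^\infty$ and every bounded open $\Omega\supset Q$, the targets in $H^{s+\sigma}(\Omega)$ reached by constant inputs in $E$, of any size, form a set with empty interior.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{ss:constant}. If $\diam Q<2vT$, the absence of trapped chains means that, for each $x\in Q$, the set $E$ contains at least one end of every diameter of the sphere with center $x$ and radius $vT$.

\subsection{Step-function inputs}

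Each additional switch contributes another radius to \eqref{eq:rep}, and finitely many radii turn out to be enough. In the next theorem, proved in Section~\ref{ss:step}, the set $Q$ may overlap $E$. The pattern is then prescribed in the stimulated and unstimulated regions at once.

\begin{theorem}\label{thm:step}
Assume that the zeros of $w$ are nowhere dense in $(0,vT)$, and consider the condition
\begin{equation}\label{eq:condG}\tag{G}
\{x+r\theta:|r|\le vT\}\cap E\ne\emptyset\qquad\text{for all }x\in Q,\ \theta\in\Sph.
\end{equation}
\begin{enumerate}
\item Let $a_0$ be constant. Then \eqref{eq:DNF} is locally exactly controllable on $Q$ from $E$ at $a_0$ by step inputs if and only if \eqref{eq:condG} holds.
\item If \eqref{eq:condG} fails, then for every $a_0\in C_b^\infty$ and every bounded open $\Omega\supset Q$, the targets in $H^{s+\sigma}(\Omega)$ reached by step inputs in $E$, of any size and with any switching times, form a set with empty interior.
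\end{enumerate}
\end{theorem}

The geometric conditions do not come from the choice of the target space, as the following result shows. The proof is in Section~\ref{ss:smoother}.

\begin{proposition}\label{pro:smoother}
Let $a_0\in C_b^\infty$, and replace $s+\sigma$ in Definition~\ref{def:control} by any larger exponent. If \eqref{eq:condG} fails, controllability by step inputs still fails. If $Q\cap E=\emptyset$, $w(vT)\ne0$ and there is a trapped chain, controllability by constant inputs still fails.
\end{proposition}

\subsection{Inhomogeneous initial states}

The positive results extend to a dense set of initial states, with no restriction on their size.

\begin{theorem}\label{thm:generic}
Let $f$ be real analytic and $a_0\in C_b^\infty$. Assume the hypothesis of Theorem~\ref{thm:constant} and \eqref{eq:condC} (respectively, that of Theorem~\ref{thm:step} and \eqref{eq:condG}). Then \eqref{eq:DNF} is locally exactly controllable on $Q$ from $E$ at $\lambda a_0$ by constant (respectively, step) inputs, for every $\lambda\in\R$ outside a set with no accumulation point.
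\end{theorem}

This theorem is proved together with Theorems~\ref{thm:constant} and~\ref{thm:step}.

\section{The syntheses in practice}\label{s:practice}

We describe the synthesis for constant inputs. Step inputs are obtained by applying the same iteration to the map \eqref{eq:Psi}.

\begin{proposition}\label{pro:iteration}
Assume $Q\cap E=\emptyset$ and \eqref{eq:condC}, and let $a_0$ be constant. There are a bounded open set $\Omega\supset Q$ and $\chi\in C_c^\infty(E)$ with the following properties. The map $\cF:H^s\to H^{s+\sigma}(\Omega)$ that sends $U$ to the state $a(T)|_\Omega$ produced by $I=\chi U$ is smooth, and $\sP:=D\cF(0)$ is onto. Let $\sP^\star$ be its Hilbert adjoint and $\sP^\dagger=\sP^\star(\sP\sP^\star)^{-1}$. For $a_1$ close enough to $\bar a(T)$ in $H^{s+\sigma}(\Omega)$, the sequence
\begin{equation}\label{eq:iteration}
U^0=0,\qquad U^{k+1}=U^k+\sP^\dagger\big(a_1-\cF(U^k)\big)
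\end{equation}
converges geometrically in $H^s$ to a solution of $\cF(U)=a_1$.
\end{proposition}

The proof is in Section~\ref{ss:constant}. The operator $\sP^\dagger$ is computed once, and each iteration takes one simulation of \eqref{eq:DNF}. There is also a closed formula. It is not exact, but it reproduces the finest details of a target of any amplitude, from any initial state.

\begin{corollary}\label{cor:explicit}
Let $a_0\in C_b^\infty$, $L=vT$ and $w(L)\ne0$. Let $B$ be an open ball with $\diam B<L$, and let $\chi\in C_c^\infty(\R^d\setminus\ov B)$ equal $1$ near $\ov B+L\Sph$. For $q\in H^{s+\sigma}_{\ov B}$, the constant input
\[
I=\frac{2\chi}{\gamma(L)f'(a_0)}\,p,\qquad p:=\langle D\rangle^{\sigma}\cos\Big(L|D|-\frac{\pi\sigma}2\Big)q,
\]
gives $a(T)-q\in H^{s+\sigma+1}(B)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:rep}, $a(T)-2\cC_L(\chi p)\in H^{s+\sigma+1}(B)$. By Lemma~\ref{lem:three}, the function $(1-\chi)p$ is smooth, and hence so is $\cC_L[(1-\chi)p]$. Finally, $2\cC_Lp=q+\cos(2L|D|-\pi\sigma)q$, and the last term is smooth near $\ov B$ by the same lemma.
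\end{proof}

\section{Comments on the results and perspectives}\label{s:comments}

The controllability results are local, and some restriction on the target is unavoidable. Indeed, if $f$ is bounded, then $|a(T)|\le\|a_0\|_\infty+\mu\|\omega\|_1\|f\|_\infty/\alpha$ outside $E$ for every input. Our proof uses compactness and gives no explicit value of $\varepsilon$. As in \cite{TC}, the controlled quantity is the activity at one instant. We do not control the history on which the later evolution depends.

Formula \eqref{eq:rep} relies on abrupt switching and on a single conduction speed. We prove nothing about distributed speeds. Nor do we settle the question of \cite{BR}, which concerns approximate controllability without delay.

Two questions remain for \eqref{eq:DNF} itself. The first is whether the exceptional set in Theorem~\ref{thm:generic} can be nonempty. Proposition~\ref{pro:linear} shows that the linearized obstruction is always finite-dimensional. The second is whether nonlinear interactions can reach very smooth targets when \eqref{eq:condG} fails. By Proposition~\ref{pro:smoother}, this cannot happen with fixed support, fixed switching times and a cost linear in the target.

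\section{Which induced patterns can be prescribed?}\label{s:illusions}

Following \cite{TC}, take $d=2$ and identify a percept with the cortical activity at time $T$, and a stimulus with an input, through the retinotopic map. A pattern is induced, or illusory, where the stimulus is absent. The theorems give the following conclusions in cortical coordinates. We state them in any dimension.

\begin{corollary}\label{cor:filling}
Let $a_0$ be constant.
\begin{enumerate}
\item Let $Q$ be convex, $E=\R^d\setminus Q$ and $w(vT)\ne0$. Local exact controllability by constant inputs holds if and only if $T>\diam Q/(2v)$.
\item If $E$ is bounded and disjoint from $Q$, it fails for all sufficiently large $T$.
\item If $d\ge2$ and $Q$ is not contained in the convex hull of $E$, it fails for every $T$, even by step inputs.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, the two outer points in \eqref{eq:chain} belong to $Q$, so a trapped chain forces $\diam Q\ge2vT$. Conversely, the midpoint of a segment of length $2vT$ in $Q$ is a trapped chain. In the second case, any point of $Q$ is a trapped chain for large $T$. In the third, some line through a point of $Q$ misses the open convex hull of $E$. Thus \eqref{eq:condG} fails, and the proof of Theorem~\ref{thm:step}(2) does not use the hypothesis on the zeros of $w$.
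\end{proof}

Within the model, a surrounding stimulus can therefore fill a blank convex region with any faint, sufficiently regular pattern. For a bounded stimulus this freedom is transient, so a study of stationary states cannot detect it. A central stimulus does not have the same control over its surround. These are statements about \eqref{eq:DNF}, and we do not claim that they explain the percepts reported in \cite{BT}.

\section{Conclusion}

A finite conduction speed carries the fine structure of a stimulus to distant tissue with a finite gain of regularity. Under Assumptions~\ref{ass} and the stated conditions on the zeros of the kernel, this yields local exact controllability by localized constant or step inputs, at homogeneous initial states and, for analytic $f$, at a dense set of other states. The geometric conditions are necessary and sufficient, and they involve neither the gain nor the transfer function.

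\appendix

\section{Proofs of the main results}\label{s:proofs}

\subsection{Proof of Proposition~\ref{pro:nodelay}}\label{ss:nodelay}

The solution is bounded on $\R^d\times[0,T]$, and on $O$ it satisfies
\[
a(t)=e^{-\alpha t}a_0+\mu\int_0^te^{-\alpha(t-t')}\,\omega*f(a(t'))\,dt'.
\]
Suppose that $a(t)$ is bounded in $W^{k,\infty}_{\rm loc}(O)$, uniformly in $t$. Then so is $f(a(t))$. The kernel $\omega$ is the sum of a Schwartz function and a $W^{1,1}$ function supported in an arbitrarily small ball around $0$. Hence $\omega*f(a(t))$, and therefore $a(t)$, is bounded in $W^{k+1,\infty}_{\rm loc}(O)$. Induction gives the first claim. It follows that every state reached by a step input in $E$ is smooth near each point of $Q\setminus E$, which gives the second. \qed

\subsection{Volterra formulation}

Rescaling time replaces $(v,T,\alpha,\mu,I)$ by $(1,vT,\alpha/v,\mu/v,I/v)$. This accounts for the factor $v^{-2}$ in \eqref{eq:C}, and we assume from now on that $v=1$. Define
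\begin{gather*}
M_0(r)\phi(x)=w(r)r^{d-1}\int_{\Sph}\phi(x-r\theta)\,d\theta,\qquad M_{k+1}(r)=\int_0^rM_k(\rho)\,d\rho,\\
W_ky(t)=\int_0^tM_k(t-t')y(t')\,dt'.
\end{gather*}
For $r\in[0,T]$, the operators $M_0(r)$ are uniformly bounded on $L^\infty$ and on each $H^m$, and they are strongly continuous on $H^m$. For $k\ge1$, $M_k(r)$ is the convolution with $\omega(x)\mathbf 1_{\{|x|\le r\}}(r-|x|)^{k-1}/(k-1)!$.

In the following formulas, functions of time vanish for $t<0$, dots denote derivatives between switching times, and $[y]_j$ is the jump of $y$ at $t_j$. For piecewise $C^1$ functions $y$, integration by parts gives
\begin{equation}\label{eq:ibp}
W_ky(t)=\sum_{t_j<t}M_{k+1}(t-t_j)[y]_j+W_{k+1}\dot y(t),\qquad\partial_tW_{k+1}y=W_ky.
\end{equation}

Set $u=a-a_0$, $n_0=-\alpha a_0+\mu\,\omega*f(a_0)$ and $\beta(t)=(1-e^{-\alpha t})_+/\alpha$. Then \eqref{eq:DNF} is equivalent to
\begin{equation}\label{eq:volterra}
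\begin{gathered}
u(t)=\beta(t)n_0+\sum_j\beta(t-t_j)J_j+z(t),\qquad z=\mu W_0h,\\
\dot h+\alpha h=g:=f(a_0+u)-f(a_0),\qquad h(0)=0.
\end{gathered}
\end{equation}
Since $f$ is Lipschitz, Picard iteration gives a unique bounded continuous solution. It also shows that $u(x,t)$ depends only on the values of $a_0$, $n_0$ and the $J_j$ within distance $t$ of $x$.

All our assertions concern bounded sets. We may therefore multiply $a_0$ and $n_0$ by a cutoff equal to $1$ on a ball containing the $2T$-neighborhood of those sets. We do so, and regard $a_0,n_0\in C_c^\infty$ as independent data in \eqref{eq:volterra}.

Let $b=f'(\bar a)$. This function is positive, and it is smooth with bounded derivatives by Lemma~\ref{lem:regularity}. For $0<L\le T$, let $Z_L$ be the derivative of $z(T)$, at zero input, with respect to a jump $J$ at time $T-L$. Thus $Z_LJ=\mu W_0\eta(T)$, where
\begin{equation}\label{eq:linearized}
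y(t)=\beta(t-T+L)J+\mu W_0\eta(t),\qquad\dot\eta+\alpha\eta=by,\qquad y=\eta=0\ \text{ for }t\le T-L.
\end{equation}
The functions $y(t)$ and $Z_LJ$ are supported within distance $L$ of $\supp J$. Linear operators are extended to complex-valued functions when needed.

\subsection{Proof of Theorem~\ref{thm:rep}}\label{ss:rep}

The theorem follows from \eqref{eq:volterra} and the case $J_j''=0$ of the next proposition.

\begin{proposition}\label{pro:structure}
Fix the switching times, a compact set $F$ and $\psi\in C_c^\infty(\R^d\setminus F)$. Let $a_0,n_0\in H^{s+\sigma+1}$ and $J_j=J_j'+J_j''$, with $J_j'\in H^s_F$ and $J_j''\in H^{s+\sigma-1}$. Then $z(T)\in H^{s+\sigma-1}$, $\psi z(T)\in H^{s+\sigma}$, and
\[
\mathcal R:=\psi z(T)-\psi\sum_j\gamma(L_j)\cC_{L_j}\big[f'(a(t_j))J_j\big]\in H^{s+\sigma+1}.
\]
In these three spaces, $z(T)$, $\psi z(T)$ and $\mathcal R$ are $C^\infty$ functions of $(a_0,n_0,J',J'')$. They are real analytic if $f$ is.
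\end{proposition}

\begin{proof}
By Lemma~\ref{lem:regularity}, $h$ is piecewise $C^4$ with values in $H^s$, the functions $h$ and $\dot h$ have no jumps, and $[\ddot h]_j=c_j$ is given by \eqref{eq:jumps}. By \eqref{eq:ibp},
\begin{equation}\label{eq:expand}
W_0h=W_2\ddot h=\sum_{t_j<t}M_3(t-t_j)c_j+W_3h^{(3)},\qquad
\partial_tW_0h=\sum_{t_j<t}M_2(t-t_j)c_j+W_2h^{(3)}.
\end{equation}
By Lemma~\ref{lem:symbols}(1) and dominated convergence, $M_2(r):H^m\to H^{m+\sigma-1}$ is uniformly bounded and strongly continuous in $r$. Since $M_2(0)=0$, we obtain
\begin{equation}\label{eq:zC1}
z\in C^1([0,T];H^{s+\sigma-1}).
\end{equation}

Choose $\delta>0$ smaller than $\dist(F,\supp\psi)$ and than every $L_j$. Split $w=w^{\rm n}+w^{\rm f}$ smoothly, with $w^{\rm n}$ supported in $[0,\delta)$ and $w^{\rm f}=0$ near $0$. Split $M_k$ and $W_k$ accordingly.

\emph{Long connections.} One more integration by parts than in \eqref{eq:expand} gives
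\[
W_0^{\rm f}h(T)=\sum_jM_3^{\rm f}(L_j)c_j+\sum_jM_4^{\rm f}(L_j)[h^{(3)}]_j+W_4^{\rm f}h^{(4)}(T).
\]
By Lemma~\ref{lem:symbols}(2), the last two terms belong to $H^{s+\sigma+1}$, and $\mu M_3^{\rm f}(L_j)-\gamma(L_j)\cC_{L_j}$ maps $H^s$ to $H^{s+\sigma+1}$. The part $f'(a_0)n_0$ of $c_0$ lies in $H^{s+1}$, so it also contributes an element of $H^{s+\sigma+1}$.

\emph{Short connections.} The function $\psi W_0^{\rm n}h(T)$ depends only on the values of $h$ outside $F$. There, $u$ coincides with
\[
\tilde u(t):=\beta(t)n_0+\sum_j\beta(t-t_j)J_j''+z(t).
\]
By \eqref{eq:zC1}, $\tilde u$ is continuous and piecewise $C^1$ with values in $H^{s+\sigma-1}$, and $\tilde u(0)=0$. Let $\tilde h$ solve $\partial_t\tilde h+\alpha\tilde h=f(a_0+\tilde u)-f(a_0)$ with $\tilde h(0)=0$. Then $\tilde h=h$ outside $F$. Moreover, $\tilde h$ is piecewise $C^2$ with values in $H^{s+\sigma-1}$, and $\tilde h$ and $\partial_t\tilde h$ have no jumps. Lemma~\ref{lem:symbols}(1) gives
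\[
\psi W_0^{\rm n}h(T)=\psi\,W_2^{\rm n}(\partial_t^2\tilde h)(T)\in H^{s+2\sigma-2}\subset H^{s+\sigma+1},
\]
because $\sigma\ge3$.

Every term above is obtained from the data and from the functions in Lemma~\ref{lem:regularity} by bounded linear operators, products, and compositions with $f$ or $f'$. This gives the smooth, or analytic, dependence.
\end{proof}

Differentiating at zero input, we find for $0<L\le T$ that
\begin{equation}\label{eq:linrep}
\psi Z_LJ=\gamma(L)\,\psi\,\cC_L\big[b(T-L)J\big]+R_LJ,\qquad R_L:H^s_F\to H^{s+\sigma+1}\ \text{bounded}.
\end{equation}
Since $s>d/2$ is arbitrary, \eqref{eq:linrep} also holds with any larger exponent in place of $s$.

\subsection{Controllability of the linearized equation}

Let $K$ be compact, $G$ open and $\cL\subset(0,T]$. We say that $(K,G,\cL)$ has the \emph{escape property} if, for each $(x,\theta)\in K\times\Sph$, there are $\ell_1,\dots,\ell_k\in\cL\cup(-\cL)$ such that the points $x_0=x$, $x_i=x_{i-1}+2\ell_i\theta$ satisfy
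\[
\tfrac12(x_{i-1}+x_i)\in G\quad(1\le i\le k),\qquad x_k\notin K.
\]

\begin{proposition}\label{pro:linear}
Assume that $(K,G,\cL)$ has the escape property, that $K\cap G=\emptyset$, and that $w$ has no zero in $\cL$. There are finitely many $L_j\in\cL$, a function $\chi\in C_c^\infty(G)$ and a bounded open set $\Omega\supset K$ with $\ov\Omega\cap\supp\chi=\emptyset$, all independent of $a_0$, such that the operator
\[
\sP:\prod_jH^s\to H^{s+\sigma}(\Omega),\qquad\sP U=\sum_jZ_{L_j}(\chi U_j)\big|_\Omega,
\]
has the following properties.
\begin{enumerate}
\item Its range is closed and has finite codimension.
\item It is onto if the initial state is constant.
\item If $f$ is analytic, it is onto at the initial state $\lambda a_0$ for all $\lambda\in\R$ outside a set with no accumulation point.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: choice of the sets.} The numbers $\ell_i$ that work for $(x,\theta)$ also work on a compact neighborhood of $(x,\theta)$ in $\R^d\times\Sph$. The interiors of finitely many such neighborhoods cover $K\times\Sph$. They involve finitely many lengths $L_j$. Their midpoints form a compact subset of $G$, and their final points form a compact set disjoint from $K$.

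Choose $0\le\chi\in C_c^\infty(G)$ positive on the midpoints and vanishing to infinite order wherever it vanishes; a finite sum of standard bump functions will do. For a distribution $\phi$, we then have $\chi\phi=0$ if and only if $\phi=0$ on $\{\chi>0\}$ \cite[Theorem~2.3.3]{Hor}. If $\Omega$ is a small enough neighborhood of $K$, then $\ov\Omega\cap\supp\chi=\emptyset$, and $(\ov\Omega,\{\chi>0\},\{L_j\})$ has the escape property.

\emph{Step 2: regularity.} Take $\psi\in C_c^\infty(\R^d\setminus\supp\chi)$ equal to $1$ near $\ov\Omega$. Put $P_j=\psi Z_{L_j}\chi$ and $m=-s-\sigma$. By \eqref{eq:linrep}, $P_j$ maps $H^s$ to $H^{-m}$ and $H^{s+1}$ to $H^{1-m}$. Its transpose satisfies
\begin{equation}\label{eq:transpose}
P_j^*\phi=\gamma(L_j)\,\chi\,b(T-L_j)\,\cC_{L_j}\phi+(R_{L_j}\chi)^*\phi,\qquad\phi\in H^{m-1}_{\ov\Omega},
\end{equation}
and the last term belongs to $H^{-s}$. We claim that
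\begin{equation}\label{eq:claim}
\phi\in H^{m-1}_{\ov\Omega}\ \text{ and }\ P_j^*\phi\in H^{-s}\text{ for all }j\qquad\Longrightarrow\qquad\phi\in H^m.
\end{equation}
Indeed, $\gamma(L_j)\ne0$ and $b>0$, so \eqref{eq:transpose} shows that each $\cC_{L_j}\phi$ is locally $H^{m+\sigma}$ in $\{\chi>0\}$. Fix $(x,\theta)\in\ov\Omega\times\Sph$ and an escaping sequence $x_0,\dots,x_k$. By Lemma~\ref{lem:three}, applied at the midpoints, $\phi$ is $H^m$ at $(x_{i-1},\theta)$ if and only if it is $H^m$ at $(x_i,\theta)$. Since $\phi$ vanishes near $x_k$, it is $H^m$ at $(x,\theta)$. This proves \eqref{eq:claim}.

\emph{Step 3: observability up to a compact term.} The distributions satisfying the hypothesis of \eqref{eq:claim} form a Banach space under the graph norm. By \eqref{eq:claim}, this space is $H^m_{\ov\Omega}$. The open mapping theorem gives
\[
\|\phi\|_{H^m}\le C\Big(\sum_j\|P_j^*\phi\|_{H^{-s}}+\|\phi\|_{H^{m-1}}\Big),\qquad\phi\in H^m_{\ov\Omega}.
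\]
The embedding $H^m_{\ov\Omega}\subset H^{m-1}$ is compact. Hence
\[
\mathcal N:=\{\phi\in H^m_{\ov\Omega}:P_j^*\phi=0\text{ for all }j\}
\]
is finite-dimensional, and $(P_j^*)_j$ has closed range on each closed subspace of $H^m_{\ov\Omega}$. The dual of $H^{s+\sigma}(\Omega)$ is such a subspace, and on it $(P_j^*)_j$ is the transpose of $\sP$. By the closed range theorem, $\sP$ has closed range of codimension at most $\dim\mathcal N$. This proves (1).

\emph{Step 4: constant initial states.} In this case $b$ does not depend on $x$ within distance $T$ of $\supp\chi$. Solving \eqref{eq:linearized} by Fourier transform gives $Z_{L_j}\chi=p_j(D)\chi$, with $p_j$ bounded, real and even. Thus $P_j^*\phi=\chi\,p_j(D)\phi$ on $H^{m-1}_{\ov\Omega}$.

Let $\phi\in\mathcal N$. Then $p_j(D)\phi$ vanishes on $\{\chi>0\}$, and so does $p_j(D)\partial_1\phi$. Hence $P_j^*\partial_1\phi=0$, and \eqref{eq:claim} gives $\partial_1\phi\in\mathcal N$. Since $\mathcal N$ is finite-dimensional, there is a nonzero polynomial $\Pi$ with $\Pi(\partial_1)\phi=0$. Then $\Pi(i\xi_1)\widehat\phi(\xi)=0$. The function $\widehat\phi$ is continuous because $\phi$ has compact support, so $\phi=0$. This proves (2).

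\emph{Step 5: other initial states.} Let $\sP_\lambda$ correspond to the initial state $\lambda a_0$. The map $\lambda\mapsto f(\lambda a_0)$ is analytic with values in each $C_b^k$. The truncated data in \eqref{eq:volterra} are therefore analytic in $\lambda$, and so is $\sP_\lambda$, by Proposition~\ref{pro:structure}. By (1) and (2), $\sP_\lambda\sP_\lambda^\star$ is an analytic family of Fredholm operators that is invertible at $\lambda=0$. By the analytic Fredholm theorem \cite[Chapter~XI]{GGK}, the parameters at which such a family is not invertible have no accumulation point. This proves (3).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:constant} and Proposition~\ref{pro:iteration}}\label{ss:constant}

Here $L=T$.

\emph{Sufficiency.} Assume \eqref{eq:condC}, and let $(x,\theta)\in Q\times\Sph$. Move from $x$ by steps $2L\theta$, as long as the current point is in $Q$ and the next midpoint is in $E$. Since $Q$ is bounded, we either leave $Q$ or stop at some $x^+\in Q$ with $x^++L\theta\notin E$. Moving by steps $-2L\theta$, we either leave $Q$ or stop at some $x^-\in Q$ with $x^--L\theta\notin E$. If we stop both times, the points from $x^-$ to $x^+$ form a trapped chain. Hence $(Q,E,\{L\})$ has the escape property.

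Take $\Omega$ and $\chi$ from Proposition~\ref{pro:linear}. The map $\cF$ is smooth by Proposition~\ref{pro:structure}, and $D\cF(0)=\sP$. Suppose that $\sP$ is onto, and define
\[
\Phi(y)=y+a_1-\cF(\sP^\dagger y),\qquad y\in H^{s+\sigma}(\Omega).
\]
Since $D\Phi(0)=0$, there is $\varepsilon>0$, independent of $a_1$, such that $\Phi$ is $\frac12$-Lipschitz on the closed ball with center $0$ and radius $2\varepsilon$. If $\|\Phi(0)\|=\|a_1-\bar a(T)\|\le\varepsilon$, then $\Phi$ maps this ball into itself. Its fixed point $y$ satisfies $\cF(\sP^\dagger y)=a_1$ and $\|y\|\le2\|a_1-\bar a(T)\|$. The sequence \eqref{eq:iteration} is $U^k=\sP^\dagger\Phi^k(0)$. By Proposition~\ref{pro:linear}(2)--(3), this proves sufficiency, Proposition~\ref{pro:iteration}, and Theorem~\ref{thm:generic} for constant inputs.

\emph{Necessity.} It suffices to prove (2). For $x_0\in\R^d$ and $m\ge0$, define $q_m$ by
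\begin{equation}\label{eq:q}
\widehat{q_m}(\xi)=e^{-ix_0\cdot\xi}\langle\xi\rangle^{-m-(d+1)/2}.
\end{equation}
This Bessel potential is real and belongs to $H^m\setminus H^{m+1}$. Away from $x_0$ it is smooth, with rapidly decaying derivatives. It is radial about $x_0$, so it is not $H^{m+1}$ at $(x_0,\theta)$ for any $\theta$.

Let $x_0$ be any point of $Q$ if $w(L)=0$, and the first point of a trapped chain otherwise. If the reached targets have nonempty interior, there are two inputs $J,\tilde J$ whose final states differ on $\Omega$ by $c\,q_{s+\sigma}$, with $c\ne0$. Put $\phi=f'(a_0)(J-\tilde J)$. By Theorem~\ref{thm:rep},
\[
c\,q_{s+\sigma}-\gamma(L)\cC_L\phi\quad\text{is $H^{s+\sigma+1}$ near $Q$.}
\]
This is impossible if $w(L)=0$. Otherwise, it shows that $\cC_L\phi$ is $H^{s+\sigma+1}$ near $x_1,\dots,x_k$. Now $\phi$ vanishes near $x_k+L\theta$. Applying Lemma~\ref{lem:three} at $x_k,\dots,x_1$ in turn, we find that $\phi$ is $H^{s+1}$ at $(x_i+L\theta,\theta)$ for all $0\le i\le k$. Since $\phi$ also vanishes near $x_0-L\theta$, the same lemma shows that $\cC_L\phi$ is $H^{s+\sigma+1}$ at $(x_0,\theta)$. Then so is $q_{s+\sigma}$, a contradiction. \qed

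\subsection{Proof of Theorem~\ref{thm:step}}\label{ss:step}

\emph{Necessity.} Suppose that the segment in \eqref{eq:condG} through $(x_0,\theta)$ misses $E$. For any step input, all the jumps vanish near $x_0$ and near $x_0\pm L_j\theta$. By Theorem~\ref{thm:rep} and Lemma~\ref{lem:three}, $a(T)$ is $H^{s+\sigma+1}$ at $(x_0,\theta)$. By \eqref{eq:q}, the functions with this property form a proper linear subspace of $H^{s+\sigma}(\Omega)$. This proves (2).

\emph{Sufficiency, Step 1: the unstimulated region.} Assume \eqref{eq:condG}. By compactness of $Q\times\Sph$, there are bounded open sets $E_1\Subset E_2\Subset E$ such that every segment in \eqref{eq:condG} meets $E_1$. Put $K=Q\setminus E_2$ and $\cL=\{L\in(0,T):w(L)\ne0\}$. We show that $(K,E_1,\cL)$ has the escape property.

Let $(x,\theta)\in K\times\Sph$. On the line $x+\R\theta$, choose an arclength coordinate $p$ whose origin is a point of $E_1$ within distance $T$ of $x$. Choose $\delta>0$ so that the interval $|p|<4\delta$ lies in $E_1$. Suppose that the current point satisfies $4\delta\le|p|\le T$. Since the zeros of $w$ are nowhere dense, there is a number $c$ with the same sign as $p$ such that $\delta<|c|<2\delta$ and $|p-c|\in\cL$. The move from $p$ to $2c-p$ has midpoint $c\in E_1$, and
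\[
|2c-p|=|p|-2|c|<|p|-2\delta.
\]
After finitely many moves the point lies in $E_1$, hence outside $K$.

Proposition~\ref{pro:linear} now provides lengths $L_j$, a cutoff $\chi\in C_c^\infty(E_1)$, a neighborhood $\Omega'$ of $K$ and the operator $\sP$. Assume that $\sP$ is onto. This holds for constant initial states and, if $f$ is analytic, for those in Theorem~\ref{thm:generic}. If $K$ is empty, one takes $\Omega'=\emptyset$ and omits $U$ below.

\emph{Step 2: a last switch for the stimulated region.} Let $\Omega=\Omega'\cup E_2\supset Q$, and let $\kappa\in C_c^\infty(E)$ equal $1$ on $E_2$. Fix a positive $\tau$ smaller than every $L_j$ and than $\dist(\supp\chi,\Omega')$. For $U_j\in H^s$ and $V\in H^{s+\sigma-1}$, use the jumps $\chi U_j$ at the times $T-L_j$, and the jump
\[
\beta(\tau)^{-1}\Big(\kappa V-\sum_j\beta(L_j)\chi U_j\Big)
\]
at time $T-\tau$. The jump at time $0$ is zero. Let $\zeta(U,V)$ be the difference between $z(T)$ and its value at zero input. By \eqref{eq:volterra}, $a(T)-\bar a(T)=\kappa V+\zeta$. By Proposition~\ref{pro:structure} with $F=\supp\chi$, the map
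\begin{equation}\label{eq:Psi}
\Psi(U,V)=\big(\zeta|_{\Omega'},\ V+\zeta\big)\in H^{s+\sigma}(\Omega')\times H^{s+\sigma-1}
\end{equation}
is smooth, and $\Psi(0)=0$.

Let $q\in H^{s+\sigma}$ extend $(a_1-\bar a(T))|_\Omega$ with the same norm. If $\Psi(U,V)=(q|_{\Omega'},q)$, then
\[
a(T)-\bar a(T)=\kappa q+(1-\kappa)\zeta=q\qquad\text{on }\Omega'\cup E_2.
\]
By the contraction argument of Section~\ref{ss:constant}, it remains to prove that $D\Psi(0)$ is onto for some $\tau$.

\emph{Step 3: the last step is short.} Consider \eqref{eq:linearized} with $L=\tau$ and $J\in H^m$. We have $\dot y=-\alpha y+J+\mu W_0(by)$ and $\ddot\eta=-\alpha\dot\eta+\dot by+b\dot y$. Gronwall's lemma gives $\|\ddot\eta(t)\|_{H^m}\le C\|J\|_{H^m}$, uniformly in $\tau$. By \eqref{eq:ibp},
\[
Z_\tau J=\mu\int_{T-\tau}^TM_2(T-t)\ddot\eta(t)\,dt.
\]
The symbol of $M_2(r)$ is bounded by $Cr^2$ and, by Lemma~\ref{lem:symbols}, by $C\langle\xi\rangle^{1-\sigma}\le C\langle\xi\rangle^{-2}$. It is therefore also bounded by $Cr\langle\xi\rangle^{-1}$. Since $\beta(\tau)\sim\tau$, the operator $Y_\tau=\beta(\tau)^{-1}Z_\tau$ satisfies
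\begin{equation}\label{eq:Y}
\|Y_\tau\|_{H^s\to H^{s+\sigma-1}}\le C,\qquad\|Y_\tau\|_{H^{s+\sigma-1}\to H^{s+\sigma}}\le C\tau.
\end{equation}
By the choice of $\tau$, $Y_\tau(\chi U_j)$ vanishes on $\Omega'$. Hence
\[
D\Psi(0)(U,V)=\big(\sP U,\ A_\tau U+V\big)+\big(Y_\tau(\kappa V)|_{\Omega'},\ Y_\tau(\kappa V)\big),
\]
where $A_\tau U=\sum_j\big(Z_{L_j}-\beta(L_j)Y_\tau\big)(\chi U_j)$. The first operator on the right has the right inverse $(q_1,q_2)\mapsto(\sP^\dagger q_1,\ q_2-A_\tau\sP^\dagger q_1)$. By \eqref{eq:Y}, this right inverse is bounded uniformly in $\tau$, while the second operator has norm $O(\tau)$. Thus $D\Psi(0)$ is onto for small $\tau$. This proves Theorem~\ref{thm:step} and completes the proof of Theorem~\ref{thm:generic}. \qed

\subsection{Proof of Proposition~\ref{pro:smoother}}\label{ss:smoother}

Suppose that Definition~\ref{def:control} holds with an exponent $m_0\ge s+\sigma$. Let $(x_0,\theta)$ violate \eqref{eq:condG} or start a trapped chain, and let $q=q_{m_0}$ be given by \eqref{eq:q}. For small $c>0$, the target $\bar a(T)+cq$ is reached with jumps $J^c_j$ of size $O(c)$ in $H^s_F$. Along a sequence $c\to0$, $J_j^c/c$ converges weakly to some $J_j\in H^s_F$. The final state is a $C^1$ function of the jumps with values in $H^s$, so
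\[
q=\sum_jZ_{L_j}J_j\qquad\text{on }\Omega\setminus F.
\]
If \eqref{eq:condG} fails, Lemma~\ref{lem:propagation} shows that $q$ is smooth at $(x_0,\theta)$, a contradiction.

In the case of a chain, $q=Z_LJ$ near $Q$, with $L=T$. Put $y_i=x_0+(2i+1)L\theta$ for $-1\le i\le k$. Suppose that $J$ is $H^m$ at every $(y_i,\theta)$, which is true for $m=s$. Using microlocal cutoffs at those $(y_i,\theta)$ with $y_i\in F$, write $J=J'+J''$. Here both terms have compact support in $E$, $J'\in H^m$, and $J''$ is smooth at every $(y_i,\theta)$. By Lemma~\ref{lem:propagation} for $J''$, and \eqref{eq:linrep} with exponent $m$ for $J'$,
\[
q-\gamma(L)\cC_L[b(0)J']\quad\text{is $H^{m+\sigma+1}$ at $(x_i,\theta)$},\qquad0\le i\le k.
\]
As in Section~\ref{ss:constant}, Lemma~\ref{lem:three} at $x_k,\dots,x_1$ shows that $J'$, and hence $J$, is $H^{m+1}$ at every $(y_i,\theta)$. The same lemma at $x_0$ shows that $q$ is $H^{m+\sigma+1}$ at $(x_0,\theta)$. By induction this holds for arbitrarily large $m$, a contradiction. \qed

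\section{Some useful properties of the delayed interaction operator}\label{s:lemmas}

Let $PC^k$ be the space of continuous functions $[0,T]\to H^s$ that are $C^k$ on each of the closed intervals into which the switching times divide $[0,T]$.

\begin{lemma}\label{lem:regularity}
Let $a_0,n_0,J_j\in H^s$ in \eqref{eq:volterra}. Then $u\in PC^3$ and $h\in PC^4$. They depend smoothly on the data, and analytically if $f$ is analytic. The function $\dot h$ is continuous, $\dot h(0)=0$, and the jumps $c_j=[\ddot h]_j$ are
\begin{equation}\label{eq:jumps}
c_0=f'(a_0)(J_0+n_0),\qquad c_j=f'(a(t_j))J_j\quad(j\ge1).
\end{equation}
If $a_0,n_0\in C_c^\infty$ and the input is zero, then $u\in C^\infty([0,T];H^m)$ for every $m$.
\end{lemma}

\begin{proof}
For $m>d/2$, the space $H^m$ is an algebra, and every smooth $f$ satisfies Moser's inequality $\|f(\phi)-f(0)\|_{H^m}\le C(\|\phi\|_\infty)\|\phi\|_{H^m}$ \cite[Chapters~4 and~5]{RS}. By Taylor's formula, $\phi\mapsto f(\phi)-f(0)$ is then smooth on $H^m$ and Lipschitz on bounded sets. If $f$ is analytic, so is this map, by Cauchy's formula in the Banach algebra $\mathbb C\oplus H^m$.

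The Picard iterates for \eqref{eq:volterra} are bounded in $L^\infty$. By the inequalities of Moser and Gronwall they are bounded in $H^s$, and hence they converge in $C([0,T];H^s)$. The derivative of the equation with respect to $u$ is the identity minus a Volterra operator, so it is invertible. The implicit function theorem gives the stated dependence in $PC^0$.

Next, $\dot u=-\alpha u+n_0+I+\mu W_0g$. Suppose that $u\in PC^k$ with $k\le2$. Then $g\in PC^k$ and $g(0)=0$. It follows that $W_0g\in PC^k$, because \eqref{eq:ibp} gives, for $k\geq1$ and $k=2$ respectively,
\[
\partial_tW_0g=W_0\dot g,\qquad\partial_t^2W_0g=\sum_{t_j<t}M_0(t-t_j)[\dot g]_j+W_0\ddot g.
\]
Thus $u\in PC^{k+1}$, and each step preserves smooth or analytic dependence. We obtain $u,g\in PC^3$ and $h\in PC^4$. Moreover, $[\ddot h]_j=[\dot g]_j=f'(a(t_j))[\dot u]_j$, which is \eqref{eq:jumps}.

For smooth data, $u$ is continuous with values in $H^\infty=\bigcap_mH^m$. The map $r\mapsto M_0(r)\phi$ is smooth for $\phi\in H^\infty$, so $W_0$ preserves $C^k([0,T];H^\infty)$. The last claim follows by induction on $k$.
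\end{proof}

\begin{lemma}\label{lem:symbols}
Let $w\in C^\infty([0,T])$, and let $\widehat M_k(r,\xi)$ be the symbol of $M_k(r)$. The following estimates are uniform for $r\in[0,T]$.
\begin{enumerate}
\item $|\widehat M_1(r,\xi)|\le C\langle\xi\rangle^{-1}$ and $|\widehat M_2(r,\xi)|\le C\langle\xi\rangle^{1-\sigma}$.
\item If $w=0$ near $0$, then $|\widehat M_4(r,\xi)|\le C\langle\xi\rangle^{-\sigma-1}$ and
\[
\widehat M_3(r,\xi)=2(2\pi r)^{\frac{d-1}2}w(r)\langle\xi\rangle^{-\sigma}\cos\Big(r|\xi|-\frac{\pi\sigma}2\Big)+O\big(\langle\xi\rangle^{-\sigma-1}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The symbols are bounded, so assume $\Lambda:=|\xi|\ge1$. The kernel of $M_1(r)$ has uniformly bounded variation, which gives the first estimate. Put $\nu=d/2-1$, so that $\sigma=\nu+7/2$, and let $\varphi(\rho)=w(\rho)(r-\rho)^{k-1}/(k-1)!$. With $\mathsf J_\nu$ the Bessel function,
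\[
\widehat M_k(r,\xi)=(2\pi)^{d/2}\Lambda^{-\nu}\int_0^r\varphi(\rho)\rho^{\nu+1}\mathsf J_\nu(\Lambda\rho)\,d\rho.
\]
We use three standard facts \cite{Watson}, valid for $p\ge-1/2$. First, $(x^{p+1}\mathsf J_{p+1})'=x^{p+1}\mathsf J_p$. Second, $|\mathsf J_p(x)|\le C_px^{-1/2}$ for $x>0$. Third,
\[
\mathsf J_p(x)=\sqrt{\tfrac2{\pi x}}\cos\big(x-\tfrac\pi2(p+\tfrac12)\big)+O(x^{-3/2})\qquad\text{as }x\to\infty.
\]
Let $\mathcal D=-\rho^{-1}\partial_\rho$. Integrating by parts $N$ times, we get
\begin{equation}\label{eq:bessel}
\begin{aligned}
(2\pi)^{-d/2}\widehat M_k={}&\sum_{l=1}^N\Lambda^{-\nu-l}r^{\nu+l}(\mathcal D^{l-1}\varphi)(r)\,\mathsf J_{\nu+l}(\Lambda r)\\
&+\Lambda^{-\nu-N}\int_0^r(\mathcal D^N\varphi)(\rho)\,\rho^{\nu+N+1}\mathsf J_{\nu+N}(\Lambda\rho)\,d\rho.
\end{aligned}
\end{equation}
There are no boundary terms at $0$ if $N\le2$ or if $w=0$ near $0$. The terms with $l<k$ vanish, and $(\mathcal D^{k-1}\varphi)(r)=w(r)r^{1-k}$.

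Take $k=N=2$ and $d\ge2$. Since $|\mathcal D^2\varphi|\le C\rho^{-3}$, the right side of \eqref{eq:bessel} is bounded by
\[
C\Lambda^{-\nu-5/2}\Big(r^{\nu+1/2}+\int_0^r\rho^{\nu-1/2}d\rho\Big)\le C\Lambda^{1-\sigma}.
\]
If $d=1$, then $\widehat M_2=2\int_0^r\varphi(\rho)\cos(\Lambda\rho)\,d\rho$ with $\varphi(r)=0$, and two integrations by parts give $O(\Lambda^{-2})$. This proves (1).

For (2), take $N=4$. The term $l=4$ and the integral are $O(\Lambda^{-\nu-9/2})=O(\Lambda^{-\sigma-1})$. For $k=4$ nothing else remains. For $k=3$, the remaining term is $\Lambda^{-\nu-3}r^{\nu+1}w(r)\mathsf J_{\nu+3}(\Lambda r)$, and the asymptotic formula gives the result.
\end{proof}

\begin{lemma}\label{lem:three}
Let $\phi$ belong to some Sobolev space on $\R^d$, and let $m\in\R$ and $L>0$. Then $e^{\pm iL|D|}\phi$ is $H^m$ at $(x,\theta)$ if and only if $\phi$ is $H^m$ at $(x\pm L\theta,\theta)$. Consequently, any two of the following statements imply the third:
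\begin{enumerate}
\item $\cC_L\phi$ is $H^{m+\sigma}$ at $(x,\theta)$;
\item $\phi$ is $H^m$ at $(x+L\theta,\theta)$;
\item $\phi$ is $H^m$ at $(x-L\theta,\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion is the classical propagation of singularities for the half-wave group, a consequence of Egorov's theorem \cite[Chapter~7]{Taylor}. Low frequencies contribute only smooth functions. The second assertion follows from the first and the identity
\[
2\langle D\rangle^\sigma\cC_L=e^{-i\pi\sigma/2}e^{iL|D|}+e^{i\pi\sigma/2}e^{-iL|D|}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:propagation}
Let $J\in H^s$ have compact support, and let $x\notin\supp J$ and $0<L\le T$. If $J$ is smooth at both points $(x\pm L\theta,\theta)$, then $Z_LJ$ is smooth at $(x,\theta)$.
\end{lemma}

\begin{proof}
Shift time so that the jump occurs at $0$ and the final time is $L$. Extend $b$ smoothly to all times. Equation \eqref{eq:linearized} reads $y=y_0+\mathcal Vy$, where $y_0=\beta(t)J$ and
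\[
\mathcal Vy=\mu\,\mathcal K*\mathcal E*(by),\qquad\mathcal K=\omega(x)\delta(t-|x|),\qquad\mathcal E=\delta(x)e^{-\alpha t}\mathbf 1_{\{t>0\}}.
\]
The convolutions are in space and time. Since $W_0\eta=W_1\dot\eta$, Lemma~\ref{lem:symbols}(1) shows that $\mathcal V$ maps $C([0,L];H^m)$ to $C([0,L];H^{m+1})$. Hence
\[
Z_LJ-\sum_{k=1}^{N-1}(\mathcal V^ky_0)(L)=(\mathcal V^Ny)(L)\in H^{s+N}\qquad\text{for every }N.
\]
The hypotheses hold on a neighborhood of $(x,\theta)$. It therefore suffices to show that each $(\mathcal V^ky_0)(L)$ is smooth at every point where they hold.

We use the wave front set rules of \cite[Section~8.2]{Hor}. By causality, all factors may be given compact support. A convolution can be singular at a point, in the codirection $(\xi,\tau)$, only if that point is the sum of points at which the two factors are singular in the same codirection. Multiplication by $b$ creates no singularity. There are two cases.

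If $|\tau|\ne|\xi|$, then $\mathcal K$ and $\mathcal E$ can be singular only over the spatial origin. Thus $\mathcal V^ky_0$ can be singular only over $\supp J$.

If $|\tau|=|\xi|$, then $y_0$ can be singular only at points $(x',0)$ such that $J$ is singular at $(x',\xi/|\xi|)$. The kernel $\mathcal E$ can be singular only at the origin, and $\mathcal K$ only on the ray $\{(-t\xi/\tau,t):t\ge0\}$. Thus $\mathcal V^ky_0$ can be singular at $(x,L)$ only if $J$ is singular at $(x+L\xi/\tau,\xi/|\xi|)$.

In particular, near $(x,L)$ there is no singularity with $\xi=0$. The restriction to $t=L$ can then be singular at $(x,\theta)$ only if $\mathcal V^ky_0$ is singular at $(x,L)$ in some codirection $(\theta,\tau)$. The two cases exclude this.
\end{proof}

\end{document}
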